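\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\conv}{\mathbin{\ast}}

\begin{document}
\title{A Near-Optimal Upper Bound on Output Error for Deep State-Space Model Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the output error caused by reducing the linear quadratic-output (LQO) blocks of a deep state-space model (Deep SSM).
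Sakamoto and Sato bounded this error by a weighted sum of layerwise $h^2$ errors, with weights that grow like $L^{\xi}$ for sequence length $L$ and depth $\xi$.
We first derive, under the same assumptions and in the same $h^2$ errors, a bound that never exceeds theirs and that remains bounded as $L\to\infty$ for bounded inputs.
The role of $L$ is taken by a memory $\tau\le L$, which is controlled by the poles of the blocks.
Next, we show that every weight of the new bound is attained within a factor $3\xi^2$, for every sequence length, memory, and choice of layer gains.
At fixed depth, the worst-case amplification is of order exactly $\tau^{\xi}$.
For very deep models with bounded total gain, the exponent of the propagation factor drops from order $L^{1/2}$ to order $L^{1/3}$, with the optimal constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
Deep state-space models (Deep SSMs)~\cite{s4,s5,mamba} alternate linear recurrences with pointwise nonlinearities, and they are designed for long sequences.
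Their cost grows with the state dimension of the recurrences, which makes model order reduction (MOR) a natural way to compress them.
Balanced truncation was used for this purpose in~\cite{ezoe,forgione}, and $\mathcal H^2$-optimal reduction in~\cite{sakamotoH2}.
States were pruned by $\mathcal H^\infty$ scores in~\cite{gwak} and by impulse-response energy in~\cite{aire}.

These methods act on individual blocks, whereas the quantity of interest is the error at the output of the whole model.
Sakamoto and Sato~\cite[Thm.~1]{source} related the two for Deep SSMs made of linear quadratic-output (LQO) blocks, residual connections, and layer normalization (LN).
Building on single-system estimates~\cite{benner,reiter}, they bounded the peak output error by a weighted sum of the time-limited $h^2$ errors of the blocks.
These errors have closed forms and can be minimized by gradient methods.
However, for signals of nonvanishing power, the weight of the first of $\xi$ layers grows like $L^{\xi}$ in the sequence length $L$.
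Thus the guarantee deteriorates on long sequences even though every block is stable, and its tightness is left open in~\cite{source}.

Length-independent estimates are familiar in other norms.
The output-energy bound of~\cite{gwak} uses $\mathcal H^\infty$ norms and $1$-Lipschitz activations, the generalization bounds of~\cite{racz} use $\ell^1$ norms after the first layer, and~\cite{lipssm} enforces a Lipschitz bound through the parameterization.
For one LQO system, $L_2$--$L_2$ gain bounds are given in~\cite{hillebrecht}.
To the best of our knowledge, the worst-case amplification of a layerwise $h^2$ error by a Deep SSM has not been determined.

In this work, we determine it up to a factor that is quadratic in the depth and independent of all other parameters.
Our contributions are as follows.
\begin{itemize}
\item We derive an output error bound (Theorem~\ref{thm:upper}) that implies~\cite[Thm.~1]{source} and needs no additional assumption.
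The existing bound charges $L^{q/2}$ for passing through $q$ blocks.
Ours charges at most
\[
\min\Bigl\{\tbinom{L-1+q}{q}^{1/2},\ \tfrac43\sqrt{q+1}\,\tau^{q/2}\Bigr\},
\]
where the memory $\tau$ is bounded in terms of the poles alone.
We also replace the total input energy by the energy stored in the state, and the global Lipschitz constant of LN by a constant along the trajectories.
For bounded inputs, the result is uniform in $L$ (Corollary~\ref{cor:uniform}).
\item We construct Deep SSMs with two states per layer that attain each weight within a factor $3\xi^2$, for all values of the parameters (Theorem~\ref{thm:lower}).
We also show that the order $\tau^\xi$ at fixed depth is exact (Theorem~\ref{thm:order}), and we find the exact growth exponent for very deep models (Corollary~\ref{cor:deep}).
\end{itemize}

The main step is a comparison principle: among all systems with a given memory, a first-order lag has the largest exponentially weighted gain (Lemma~\ref{lem:compare}).
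It is a finite-horizon, multi-input analogue of Julia's lemma~\cite{julia}.
We also borrow lossless time-varying realizations~\cite{dewilde}, exponential weighting~\cite{desoer}, the factorial estimate for iterated Volterra kernels~\cite{tricomi}, and the expansion of a residual network into paths~\cite{veit}.
For one scalar linear block, the closest result is an inequality of Baranov and Zarouf, stated and shown to be sharp in~\cite{abz}.
It bounds the $\ell^1$ norm of an order-$n$ impulse response with pole radius $\lambda$ by a multiple of $\sqrt{n/(1-\lambda)}$ times its $\ell^2$ norm.

Section~\ref{sec:memory} defines the memory and proves the comparison principle, and Section~\ref{sec:setting} states the problem.
Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds.
Section~\ref{sec:mor} draws consequences for MOR, and Section~\ref{sec:summary} summarizes.

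\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $(\cdot)^*$ for the adjoint.
Throughout, $L\ge2$, $N:=L-1$, and time indices range over $0,\dots,N$.
The space $\cU:=(\R^m)^L$ of real sequences has the Euclidean norm $\|u\|=\|u\|_{\ell^2_L}$, and $\|u\|_{\ell^\infty_L}:=\max_k\|u_k\|$.
The projector $E_k$ on $\cU$ keeps the sample at time $k$ and sets the others to zero.
Finally, $J:=I-\frac1m\mathbf 1\mathbf 1^\top$, the symbol $\conv$ is causal convolution, and $0^0:=1$.

\section{Memory of discrete-time complex LQO systems}\label{sec:memory}
Consider, for $u\in\cU$ and $x_{-1}=0$, the LQO system
\begin{equation}\label{eq:lqo}
\cS:\quad x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k+M(x_k\otimes\overline{x_k}),
\end{equation}
where $x_k\in\C^n$, $y_k\in\C^m$, and $A=\diag(\lambda_1,\dots,\lambda_n)$ with $|\lambda_l|<1$.
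The $l$-th entry of the quadratic term is $x_k^*M_lx_k$ with $M_l$ Hermitian.
As in~\cite{source}, the kernels and the time-limited $h^2$ norm are
\[
h_1[t]=CA^tB,\qquad h_2[t_1,t_2]=M\bigl(A^{t_1}B\otimes\overline{A^{t_2}B}\bigr),\qquad
\|\cS\|_{h^2_L}^2=\|h_1\|_{\ell^2_L}^2+\|h_2\|_{\ell^2_L}^2,
\]
where the squared Frobenius norms are summed over $0\le t,t_1,t_2\le N$.

Let $\cK_k\subseteq\cU$ be the orthogonal complement of the kernel of the real-linear map $u\mapsto x_k(u)$.
Let $\Pi_k$ be the orthogonal projector onto $\cK_k$, with $\Pi_{-1}=0$.
Thus $\Pi_ku$ is the real input of least energy that produces the state $x_k(u)$.
We define the \emph{memory} of $\cS$ and a seminorm on $\cU$ by
\begin{equation}\label{eq:memory}
\tau(\cS):=\Bigl\|\sum_{k=0}^{N}\Pi_k\Bigr\|_2=\max_{\|u\|=1}\sum_{k=0}^N\|\Pi_ku\|^2,
\qquad
\|u\|_{\cS}:=\max_k\|\Pi_ku\|.
\end{equation}
Both are independent of $C$ and $M$, and they satisfy $\tau(\cS)\le L$ and $\|u\|_\cS\le\|u\|_{\ell^2_L}$.
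They can be computed from $\|\Pi_ku\|^2=\mathrm x_k^\top\mathrm P_k^\dagger\mathrm x_k$, where $\mathrm x_k$ stacks the real and imaginary parts of $x_k$ and $\mathrm P_k$ is its $(k+1)$-step reachability Gramian.
In the stationary single-input case, the counterpart of $\tau(\cS)$ is the peak value of the reproducing kernel of a rational orthonormal basis~\cite{ninness}; we do not use this interpretation.

\begin{lemma}\label{lem:poles}
For every $L$ and $B$,
\[
\tau(\cS)\le2\sum_{l=1}^n\frac{1+|\lambda_l|}{1-|\lambda_l|}.
\]
The factor $2$ can be omitted if $A$ and $B$ are real.
\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Elements of $\cK_k$ vanish after time $k$.
Moreover, $x_k(u)=0$ whenever $x_{k-1}(u)=0$ and $u_k=0$.
Taking orthogonal complements gives
\begin{equation}\label{eq:nest}
\cK_k\subseteq\cK_{k-1}\oplus\ran E_k,
\end{equation}
where the sum is orthogonal.
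Hence $\Pi_k=\Pi_k(\Pi_{k-1}+E_k)$ and
\begin{equation}\label{eq:storage}
\|\Pi_ku\|^2\le\|\Pi_{k-1}u\|^2+\|u_k\|^2\le\sum_{t\le k}\|u_t\|^2 .
\end{equation}
For a number $\tau\ge1$, we set
\[
\rho:=\frac{\tau-1}{\tau+1},\qquad K(\theta):=\frac{1-\rho^2}{(1-\theta\rho)^2},
\]
so that $K(1)=\tau$.
The number $K(\theta)$ is the squared gain of the first-order lag with impulse response $\sqrt{1-\rho^2}\,\rho^t$ when signals on the half-line are weighted by $\theta^k$.
The next lemma shows that this lag dominates every system of memory at most $\tau$.

\begin{lemma}\label{lem:compare}
Let $\tau(\cS)\le\tau$, $\theta>\rho$, and $\theta\rho<1$.
Then, for all $u\in\cU$ and $0\le\ell\le N$,
\begin{equation}\label{eq:compare}
\sum_{k\le\ell}\theta^{2k}\|\Pi_ku\|^2\le K(\theta)\sum_{k\le\ell}\theta^{2k}\|u_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat $\ell=N$, because setting $u$ to zero after time $\ell$ does not change $\Pi_ku$ for $k\le\ell$.
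Let $\cK$ be the Euclidean space of tuples $v=(v_{[0]},\dots,v_{[N]})$ with $v_{[k]}\in\cK_k$.
With $v_{[-1]}:=0$, define $\cA:\cK\to\cK$ and $\cB:\cU\to\cK$ by
\[
(\cA v)_{[k]}=\Pi_kv_{[k-1]},\qquad(\cB u)_{[k]}=\Pi_kE_ku .
\]
The adjoints are given by $(\cA^*v)_{[k-1]}=\Pi_{k-1}v_{[k]}$, $(\cA^*v)_{[N]}=0$, and $\cB^*v=\sum_kE_kv_{[k]}$.
By~\eqref{eq:nest},
\begin{equation}\label{eq:lossless}
\|\cA^*v\|^2+\|\cB^*v\|^2=\|v\|^2 .
\end{equation}
The operator $\cA$ is nilpotent.
Since $\Pi_k=\Pi_k(\Pi_{k-1}+E_k)$, the operator $T_\theta:=(I-\theta\cA)^{-1}\cB$ maps $(\theta^ku_k)_k$ to $(\theta^k\Pi_ku)_k$.
Thus~\eqref{eq:compare} says that $\|T_\theta\|_2^2\le K(\theta)$.
Passing to the adjoint and using~\eqref{eq:lossless}, this is equivalent to
\[
Q(\theta):=K(\theta)\|v-\theta\cA^*v\|^2+\|\cA^*v\|^2-\|v\|^2\ge0\qquad\text{for all }v\in\cK .
\]
In particular, the assumption $\tau(\cS)\le\tau=K(1)$ means that $Q(1)\ge0$ for all $v$.

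Write $\cA^*v=\rho v+\eta$.
The terms in $\|v\|^2$ cancel, and
\[
Q(\theta)=-2\,\frac{\theta-\rho}{1-\theta\rho}\,\langle v,\eta\rangle+\frac{1-2\theta\rho+\theta^2}{(1-\theta\rho)^2}\,\|\eta\|^2,
\qquad
Q(1)=-2\langle v,\eta\rangle+\frac{2\|\eta\|^2}{1-\rho}.
\]
Using $(1-\rho)(1-2\theta\rho+\theta^2)-2(\theta-\rho)(1-\theta\rho)=(1+\rho)(1-\theta)^2$, we obtain
\[
Q(\theta)=\frac{\theta-\rho}{1-\theta\rho}\,Q(1)+\frac{\tau(1-\theta)^2}{(1-\theta\rho)^2}\,\|\eta\|^2\ge0 .\qedhere
\]
\end{proof}

We now turn to cascades.
For $q\ge1$, let $\chi_q:=N/(N+q)$, $\nu_q:=\min\{\rho,\sqrt{\chi_q}\}$, and
\begin{equation}\label{eq:Theta}
\Psi_q:=\begin{cases}
\tau^{q/2},&\chi_q\ge\rho,\\[1mm]
\dfrac{\nu_q^N(1-\nu_q^2)^{q/2}}{\chi_q^N(1-\chi_q)^q},&\chi_q<\rho,
\end{cases}
\qquad
\Theta_q:=\min\Bigl\{\binom{N+q}{q}^{1/2},\ \frac43\sqrt{q+1}\,\Psi_q\Bigr\}.
\end{equation}
We also set $\Theta_0:=1$ and $\nu_0:=0$.
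The case $\chi_q\ge\rho$ is that of a long horizon, $N\ge q(\tau-1)/2$.
Since $\chi_q$ maximizes $t^N(1-t)^q$ on $[0,1]$, in the other case we have $\Psi_q^2\le\bigl((1+\nu_q)/(1-\nu_q)\bigr)^q\le\tau^q$.
Moreover, $\binom{N+q}{q}=\prod_{l=1}^q(1+N/l)\le L^q$.
Therefore,
\begin{equation}\label{eq:Theta_simple}
\Theta_q\le L^{q/2},\qquad\Theta_q\le\tfrac43\sqrt{q+1}\,\tau^{q/2}.
\end{equation}

\begin{lemma}\label{lem:cascade}
For $l=1,\dots,q$, let $\Pi^l_k$ be the projectors of a system with memory at most $\tau$.
Suppose that $v^0,\dots,v^q\in\cU$ satisfy $\|v^l_k\|\le\|\Pi^l_kv^{l-1}\|$ for all $k$ and $l=1,\dots,q$.
Then
\[
\|v^q\|_{\ell^\infty_L}\le\Theta_q\|v^0\|_{\ell^\infty_L}.
\]
\end{lemma}
\begin{proof}
We may assume $q\ge1$ and $\|v^0\|_{\ell^\infty_L}\le1$, and we write $\chi=\chi_q$.
By~\eqref{eq:storage}, $\|v_k^l\|^2\le\sum_{t\le k}\|v^{l-1}_t\|^2$.
Induction gives $\|v^l_k\|^2\le\binom{k+l}{l}$, which is the first bound in~\eqref{eq:Theta}.

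For the second bound, fix a time $\ell$, and let
\[
V_k:=\|\Pi^q_kv^{q-1}\|^2,\qquad|v|_\theta^2:=\sum_{k\le\ell}\theta^{2(k-\ell)}\|v_k\|^2 .
\]
We must show that $V_\ell\le\frac{16}{9}(q+1)\Psi_q^2$.
For $\theta$ as in Lemma~\ref{lem:compare} and $K=K(\theta)$, that lemma gives
\begin{equation}\label{eq:iterate}
|v^{q-1}|_\theta^2\le K^{q-1}|v^0|_\theta^2,\qquad\sum_{k\le\ell}\theta^{2(k-\ell)}V_k\le K|v^{q-1}|_\theta^2 .
\end{equation}

\emph{Case $\chi\le\rho^2$.}
Here $\Psi_q^2=\chi^{-N}(1-\chi)^{-q}\ge\binom{N+q}{q}\ge V_\ell$, by the binomial theorem and the first argument.

\emph{Case $\rho^2<\chi<\rho$.}
Take $\theta=\chi/\rho\in(\rho,1)$.
Then $\Psi_q^2=\theta^{-2N}K^q$ and
\[
K=\frac{1-\rho^2}{(1-\chi)^2}\ge\frac1{1-\chi}\ge\frac Lq .
\]
Since $\theta<1$, \eqref{eq:storage} and~\eqref{eq:iterate} yield
$V_\ell\le|v^{q-1}|_\theta^2\le K^{q-1}L\theta^{-2N}\le q\Psi_q^2$.

\emph{Case $\chi\ge\rho$.}
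Take $\theta=1+1/(2q\tau)$.
Since $\rho/\tau\le(1-\rho)/2$, we have $1-\theta\rho\ge(1-\rho)(1-\frac1{4q})>0$.
Hence $K\le\kappa\tau$ with $\kappa:=(1-\frac1{4q})^{-2}$, and $\kappa^q\le16/9$ by Bernoulli's inequality.
By~\eqref{eq:storage}, $V_k-V_{k-1}\le\|v^{q-1}_k\|^2$.
Multiplying by $\theta^{2(k-\ell-1)}$ and summing over $k\le\ell$ gives
\[
V_\ell\le(1-\theta^{-2})\sum_{k\le\ell}\theta^{2(k-\ell)}V_k+\theta^{-2}|v^{q-1}|_\theta^2 .
\]
Now $|v^0|_\theta^2\le(1-\theta^{-2})^{-1}$ and $(\theta^2-1)^{-1}\le q\tau$.
Thus, by~\eqref{eq:iterate},
\[
V_\ell\le K^{q-1}\Bigl(K+\frac1{\theta^2-1}\Bigr)\le(q+1)\kappa^q\tau^q\le\frac{16}9(q+1)\Psi_q^2 .\qedhere
\]
\end{proof}

Applying Lemma~\ref{lem:cascade} with $q=1$, $v^0=u$, and any $v^1$ with $\|v^1_k\|=\|\Pi_ku\|$, we find
\begin{equation}\label{eq:peak}
\|u\|_\cS\le2\sqrt\tau\,\|u\|_{\ell^\infty_L}\qquad\text{whenever }\tau\ge\max\{1,\tau(\cS)\}.
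\end{equation}

\section{Problem setting}\label{sec:setting}
\subsection{Full and Reduced Deep SSMs}
We use the architecture of~\cite{source}.
Starting from $u^{(1)}=s_{\mathrm{in}}\in\cU$, layer $j=1,\dots,\xi$ feeds $u^{(j)}$ to an LQO system $\cS^{(j)}$ with output $y^{(j)}$ and computes
\begin{equation}\label{eq:layer}
z^{(j)}_k=u^{(j)}_k+\operatorname{Re}y^{(j)}_k,\qquad
\sigma_{k,j}=\sqrt{\tfrac1m\|Jz_k^{(j)}\|^2+\varepsilon},\qquad
u^{(j+1)}_k=\diag(\gamma_1^{(j)})\frac{Jz_k^{(j)}}{\sigma_{k,j}}+\gamma_2^{(j)} .
\end{equation}
Here $\varepsilon>0$ and $\gamma_1^{(j)},\gamma_2^{(j)}\in\R^m$ are the LN parameters.
The output is $s_{\mathrm{out}}=u^{(\xi+1)}$.
In~\cite{source}, the quadratic forms are parameterized as $M_l=U_l^*U_l$.
Our upper bounds do not need this form, and our examples respect it.

The reduced Deep SSM has the same input and LN parameters, but it uses reduced-order models (ROMs) $\hat\cS^{(j)}$ of order $r_j$.
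Its signals carry hats.
The error system $\cE^{(j)}:=\cS^{(j)}-\hat\cS^{(j)}$ drives both blocks by one input and subtracts their outputs.
It has the form~\eqref{eq:lqo}, with state $(x,\hat x)$.
We wish to bound
\[
e_\xi:=\|s_{\mathrm{out}}-\hat s_{\mathrm{out}}\|_{\ell^\infty_L}
\qquad\text{in terms of}\qquad
\Delta_i:=\|\cS^{(i)}-\hat\cS^{(i)}\|_{h^2_L}.
\]

\subsection{The Existing Output Error Bound}
Let $\omega$ be the largest Lipschitz constant of the LN maps.
The result~\cite[Thm.~1]{source} states that
\begin{equation}\label{eq:old}
e_\xi\le\sum_{i=1}^\xi G_i\,\Delta_i\,\|\hat u^{(i)}\|_{\ell^2_L}\sqrt{1+\|\hat u^{(i)}\|_{\ell^2_L}^2},
\qquad
G_i=\omega^{\xi-i+1}\prod_{j>i}\bigl(1+\sqrt L\,\bar a_j\bigr),
\end{equation}
where $\bar a_j:=\|h_1^{(j)}\|_{\ell^2_L}+\|h_2^{(j)}\|_{\ell^2_L}\bigl(\|u^{(j)}\|_{\ell^2_L}+\|\hat u^{(j)}\|_{\ell^2_L}\bigr)$.
LN bounds each sample of a signal, so the $\ell^2_L$ norms here are in general of order $\sqrt L$.
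In that case, if the quadratic kernels are nonzero, the coefficient of $\Delta_i$ is of order $L^{\xi-i+1}$.
Our goal is to find the correct size of this coefficient.

\section{Output Error Analysis Based on Memory}\label{sec:upper}
For the system~\eqref{eq:lqo}, write $\operatorname{Re}y_k=H_{1,k}u+H_{2,k}(u,u)$ with
\[
H_{1,k}u:=\operatorname{Re}\bigl(Cx_k(u)\bigr),\qquad
H_{2,k}(u,v):=\operatorname{Re}\bigl(M(x_k(u)\otimes\overline{x_k(v)})\bigr).
\]
The bilinear map $H_{2,k}$ is symmetric because each $M_l$ is Hermitian.
We define the gains of layer $j$ by
\[
\alpha_{1,j}:=\max_k\max_{\|u\|=1}\|JH^{(j)}_{1,k}u\|,\qquad
\alpha_{2,j}:=\max_k\max_{\|u\|=\|v\|=1}\|JH^{(j)}_{2,k}(u,v)\| .
\]
Substituting $x_k(u)=\sum_{t\le k}A^tBu_{k-t}$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\alpha_{1,j}\le\|h_1^{(j)}\|_{\ell^2_L},\qquad\alpha_{2,j}\le\|h_2^{(j)}\|_{\ell^2_L}.
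\end{equation}
The counterparts of $\omega$, $\bar a_j$, and $\|\hat u^{(j)}\|_{\ell^2_L}$ are
\[
\omega_j:=\max_k\frac{2\|\diag(\gamma_1^{(j)})J\|_2}{\sigma_{k,j}+\hat\sigma_{k,j}},\qquad
a_j:=\alpha_{1,j}+\alpha_{2,j}\|u^{(j)}+\hat u^{(j)}\|_{\cS^{(j)}},\qquad
b_j:=\|\hat u^{(j)}\|_{\cE^{(j)}} .
\]

\begin{theorem}\label{thm:upper}
Let $\tau\ge1$ be any upper bound on $\tau(\cS^{(1)}),\dots,\tau(\cS^{(\xi)})$, and let $\Theta_q$ be given by~\eqref{eq:Theta}.
Then, for every input,
\begin{equation}\label{eq:new}
e_\xi\le\sum_{i=1}^\xi\Gamma_i\,\Delta_i\,b_i\sqrt{1+b_i^2},
\end{equation}
where, with $p_{i,0}:=1$,
\[
\Gamma_i:=\Bigl(\prod_{j=i}^\xi\omega_j\Bigr)\sum_{q=0}^{\xi-i}\Theta_q\,p_{i,q},
\qquad
p_{i,q}:=\sum_{i<j_1<\dots<j_q\le\xi}a_{j_1}\cdots a_{j_q}.
\]
\end{theorem}
\begin{proof}
Let $\delta^{(j)}:=u^{(j)}-\hat u^{(j)}$.
Keeping both trajectories fixed, define a linear operator $F_j$ on $\cU$ and a sequence $f^{(j)}\in\cU$ by
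\begin{align*}
(F_jv)_k&:=JH^{(j)}_{1,k}v+JH^{(j)}_{2,k}(u^{(j)}+\hat u^{(j)},v),\\
f^{(j)}_k&:=J\bigl(H^{(j)}_{1,k}-\hat H^{(j)}_{1,k}\bigr)\hat u^{(j)}+J\bigl(H^{(j)}_{2,k}-\hat H^{(j)}_{2,k}\bigr)(\hat u^{(j)},\hat u^{(j)}).
\end{align*}
By the symmetry of $H^{(j)}_{2,k}$ and $J^2=J$,
\begin{equation}\label{eq:zdiff}
J(z^{(j)}_k-\hat z^{(j)}_k)=J\bigl(\delta^{(j)}+F_j\delta^{(j)}+f^{(j)}\bigr)_k .
\end{equation}
The maps $H^{(j)}_{1,k}$ and $H^{(j)}_{2,k}$ depend on their arguments only through the state at time $k$.
Each argument may therefore be replaced by its image under the projector $\Pi^{(j)}_k$ of $\cS^{(j)}$, and so
\begin{equation}\label{eq:F}
\|(F_jv)_k\|\le a_j\|\Pi^{(j)}_kv\| .
\end{equation}
The same replacement for $\cE^{(j)}$, together with~\eqref{eq:CS} for that system, gives
\begin{equation}\label{eq:f}
\|f^{(j)}\|_{\ell^\infty_L}
\le\|h_1^{(j)}-\hat h_1^{(j)}\|_{\ell^2_L}\,b_j+\|h_2^{(j)}-\hat h_2^{(j)}\|_{\ell^2_L}\,b_j^2
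\le\Delta_j\,b_j\sqrt{1+b_j^2}.
\end{equation}

Next, we treat LN.
The Dunkl--Williams inequality~\cite{dunkl} states that nonzero vectors $w,\hat w$ of an inner product space satisfy
\[
\Bigl\|\frac{w}{\|w\|}-\frac{\hat w}{\|\hat w\|}\Bigr\|\le\frac{2\|w-\hat w\|}{\|w\|+\|\hat w\|}.
\]
Apply it to $w=(Jz_k^{(j)},\sqrt{m\varepsilon})$ and $\hat w=(J\hat z_k^{(j)},\sqrt{m\varepsilon})$, whose norms are $\sqrt m\,\sigma_{k,j}$ and $\sqrt m\,\hat\sigma_{k,j}$.
Dropping the last coordinate on the left, we get from~\eqref{eq:layer} that
\[
\|\delta^{(j+1)}_k\|\le\omega_j\|J(z^{(j)}_k-\hat z^{(j)}_k)\| .
\]
By~\eqref{eq:zdiff}, there is thus a matrix of rank at most one and norm at most $\omega_j$ that maps $(\delta^{(j)}+F_j\delta^{(j)}+f^{(j)})_k$ to $\delta^{(j+1)}_k$.
Let $\Omega_j$ be the block-diagonal operator on $\cU$ formed by these matrices.
Then $\delta^{(j+1)}=\Omega_j\bigl((I+F_j)\delta^{(j)}+f^{(j)}\bigr)$.
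Since $\delta^{(1)}=0$,
\begin{equation}\label{eq:unroll}
\delta^{(\xi+1)}=\sum_{i=1}^\xi\Omega_\xi(I+F_\xi)\cdots\Omega_{i+1}(I+F_{i+1})\,\Omega_if^{(i)} .
\end{equation}

Expand the $i$-th product, and consider the term that contains exactly $F_{j_1},\dots,F_{j_q}$.
If one of $\omega_i,\dots,\omega_\xi,a_{j_1},\dots,a_{j_q}$ is zero, the term vanishes.
Otherwise, divide each $\Omega_j$ by $\omega_j$ and each $F_{j_l}$ by $a_{j_l}$.
In the normalized product, let $v^{l-1}$ be the signal entering $F_{j_l}/a_{j_l}$, and let $v^q$ be the final signal.
The operators $\Omega_j/\omega_j$ do not increase the norm of any sample.
Hence $\|v^0\|_{\ell^\infty_L}\le\|f^{(i)}\|_{\ell^\infty_L}$, and~\eqref{eq:F} shows that Lemma~\ref{lem:cascade} applies.
The $\ell^\infty_L$ norm of the term is therefore at most
\[
\omega_i\cdots\omega_\xi\;a_{j_1}\cdots a_{j_q}\;\Theta_q\,\|f^{(i)}\|_{\ell^\infty_L}.
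\]
Summing over all terms and using~\eqref{eq:f} proves~\eqref{eq:new}.
\end{proof}

The value $\tau=L$ is always admissible, so Theorem~\ref{thm:upper} adds no assumption to those of~\cite{source}.

\begin{corollary}\label{cor:dominates}
Each summand of~\eqref{eq:new} is at most the corresponding summand of~\eqref{eq:old}.
\end{corollary}
\begin{proof}
The Jacobian of the $j$-th LN map at $0$ is $\diag(\gamma_1^{(j)})J/\sqrt\varepsilon$, and $\sigma_{k,j},\hat\sigma_{k,j}\ge\sqrt\varepsilon$.
Hence $\omega_j\le\omega$.
Also, $b_i\le\|\hat u^{(i)}\|_{\ell^2_L}$, and $a_j\le\bar a_j$ by~\eqref{eq:CS}.
Finally, \eqref{eq:Theta_simple} gives $\sum_q\Theta_qp_{i,q}\le\prod_{j>i}(1+\sqrt L\,a_j)$.
\end{proof}

Like~\eqref{eq:old}, the bound~\eqref{eq:new} involves the two trajectories.
The following version holds for all bounded inputs at once.

\begin{corollary}\label{cor:uniform}
Let $R$ be an upper bound on $\|s_{\mathrm{in}}\|_{\ell^\infty_L}$ and on $\sqrt m\|\gamma_1^{(j)}\|_\infty+\|\gamma_2^{(j)}\|$ for all $j$.
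Let $\tau$ be as in Theorem~\ref{thm:upper}, let $\tau_{\mathrm e}\ge1$ bound every $\tau(\cE^{(j)})$, and set $b:=2R\sqrt{\tau_{\mathrm e}}$.
Then
\begin{equation}\label{eq:uniform}
e_\xi\le b\sqrt{1+b^2}\,\sum_{i=1}^\xi\tilde\Gamma_i\,\Delta_i,
\end{equation}
where
\[
\tilde\Gamma_i:=\frac43\sqrt{\xi-i+1}\;\omega^{\xi-i+1}\prod_{j>i}\Bigl(1+\sqrt\tau\,\|h_1^{(j)}\|_{\ell^2_L}+4\tau R\,\|h_2^{(j)}\|_{\ell^2_L}\Bigr).
\]
For fixed models and fixed $R$, with $\tau$ and $\tau_{\mathrm e}$ taken from Lemma~\ref{lem:poles}, the right-hand side of~\eqref{eq:uniform} is bounded uniformly in $L$.
\end{corollary}
\begin{proof}
By~\eqref{eq:layer}, every sample of $u^{(j)}$ and $\hat u^{(j)}$ has norm at most $R$.
Thus~\eqref{eq:peak} and~\eqref{eq:CS} give $b_i\le b$ and $a_j\le\|h_1^{(j)}\|_{\ell^2_L}+4\sqrt\tau R\|h_2^{(j)}\|_{\ell^2_L}$.
By~\eqref{eq:Theta_simple},
\[
\sum_q\Theta_qp_{i,q}\le\frac43\sqrt{\xi-i+1}\prod_{j>i}(1+\sqrt\tau a_j),
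\]
which proves~\eqref{eq:uniform}.
The bound of Lemma~\ref{lem:poles} does not involve $L$, and the kernels of stable blocks are square summable.
\end{proof}

\begin{remark}
The memories need not be merged into one number.
With $\tau_j:=\max\{1,\tau(\cS^{(j)})\}$, inserting~\eqref{eq:F} and~\eqref{eq:peak} into~\eqref{eq:unroll} shows that $\Gamma_i$ may also be replaced by $\omega_i\prod_{j>i}\omega_j(1+2\sqrt{\tau_j}\,a_j)$.
\end{remark}

\begin{remark}
The proof also covers polynomial output maps, which are proposed for future study in~\cite{source}.
Suppose that $\operatorname{Re}y_k=\sum_{d=1}^DH_{d,k}(u,\dots,u)$, where $H_{d,k}$ is $d$-linear in the states.
Define $\alpha_{d,j}$ as above, and let $\|\cS\|_{h^2_L}^2$ be the sum of the squared norms of the $D$ kernels.
Changing one argument at a time from $u^{(j)}$ to $\hat u^{(j)}$ yields~\eqref{eq:zdiff} and~\eqref{eq:F} with
\[
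a_j=\sum_{d=1}^D\alpha_{d,j}\sum_{l=0}^{d-1}\|u^{(j)}\|_{\cS^{(j)}}^{\,l}\|\hat u^{(j)}\|_{\cS^{(j)}}^{\,d-1-l}.
\]
Then~\eqref{eq:f} and~\eqref{eq:new} hold with $(\sum_{d=1}^Db_i^{2d})^{1/2}$ in place of $b_i\sqrt{1+b_i^2}$.
\end{remark}

\section{Optimality of the Output Error Bound}\label{sec:lower}
\subsection{Extremal Deep SSMs}\label{subsec:construction}
Fix $L\ge2$, $\tau\ge1$, $\varepsilon>0$, and $1\le i\le\xi$.
For each layer, fix arbitrary numbers $\omega_j^\circ,\beta_j>0$ and $\alpha^\circ_{1,j},\alpha^\circ_{2,j}\ge0$.
We construct pairs of Deep SSMs with $m=n=2$, indexed by an error level $\Delta>0$ and two poles $\mu,\nu\in[0,\rho]$.

Let $w_\pm:=(1,\pm1)^\top/\sqrt2$, so that $J=w_-w_-^\top$.
The direction $w_+$, which LN removes, carries a constant signal, and the error travels along $w_-$.
With $\beta_{\xi+1}:=0$, set
\[
s_{\mathrm{in},k}=\beta_1w_+,\qquad\gamma_1^{(j)}=\sqrt\varepsilon\,\omega_j^\circ\mathbf 1,\qquad\gamma_2^{(j)}=\beta_{j+1}w_+ .
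\]
For $0\le\lambda<1$, let $c_\lambda:=(\sum_{t\le N}\lambda^{2t})^{-1/2}\ge\sqrt{1-\lambda^2}$ and $g_\lambda[t]:=c_\lambda\lambda^t$.
Every block has the state equation
\[
x_{k,1}=\mu x_{k-1,1}+c_\mu w_+^\top u_k,\qquad x_{k,2}=\nu x_{k-1,2}+c_\nu w_-^\top u_k .
\]
The outputs are
\begin{align*}
y^{(j)}_k&=\alpha^\circ_{1,j}x_{k,2}\,w_-+\frac{\alpha^\circ_{2,j}}{\sqrt2}
\begin{pmatrix}(x_{k,1}+x_{k,2})^2\\(x_{k,1}-x_{k,2})^2\end{pmatrix}\quad(j\ne i),
&
y^{(i)}_k&=\Delta\,\frac{x_{k,1}+\beta_ix_{k,1}^2}{\sqrt{1+\beta_i^2}}\begin{pmatrix}1\\0\end{pmatrix}.
\end{align*}
All quadratic forms are positive semidefinite and have rank at most one.
The reduced model deletes the first state of layer $i$, so that $\hat y^{(i)}=0$, and keeps the other layers.
Thus $\Delta_i=\Delta$, and $\Delta_j=0$ for $j\ne i$.

The two states read orthogonal input channels, so $\sum_k\Pi_k$ is the direct sum of the corresponding operators of two real first-order systems.
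By Lemma~\ref{lem:poles}, all blocks have memory at most $(1+\rho)/(1-\rho)=\tau$.
The same holds for the error systems, whose additional states are duplicates.
The map $u\mapsto x_k(u)$ is a contraction, and its rows are orthonormal for $k=N$.
For $j\ne i$ we have $Jy_k^{(j)}=(\alpha^\circ_{1,j}x_{k,2}+2\alpha^\circ_{2,j}x_{k,1}x_{k,2})w_-$.
Hence $\alpha_{1,j}=\alpha^\circ_{1,j}$ and $\alpha_{2,j}=\alpha^\circ_{2,j}$.

If $Jz_k^{(j)}=\zeta w_-$, then~\eqref{eq:layer} reads
\[
u_k^{(j+1)}=\beta_{j+1}w_++\frac{\omega_j^\circ\zeta}{\sqrt{1+\zeta^2/(2\varepsilon)}}\,w_- .
\]
By induction, $\hat u_k^{(j)}=\beta_jw_+$ and $J\hat z^{(j)}_k=0$ in every layer, and $u_k^{(j)}-\hat u_k^{(j)}$ is a multiple of $w_-$.
This multiple is a smooth function of $\Delta$ that vanishes at $\Delta=0$.
Let $\phi^{(j)}_k$ be its derivative there.
The first state of layer $j$ equals $\beta_j\psi_k$, where $\psi_k:=\sum_{t\le k}g_\mu[t]$.
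The chain rule gives
\begin{align}
\phi^{(i+1)}_k&=\frac{\omega_i^\circ}{\sqrt2}\cdot\frac{\beta_i\psi_k+\beta_i^3\psi_k^2}{\sqrt{1+\beta_i^2}},\label{eq:phi1}\\
\phi^{(j+1)}_k&=\omega_j^\circ\Bigl(\phi_k^{(j)}+\bigl(\alpha^\circ_{1,j}+2\alpha^\circ_{2,j}\beta_j\psi_k\bigr)(g_\nu\conv\phi^{(j)})_k\Bigr),\qquad j>i,\label{eq:phi2}
\end{align}
and $\liminf_{\Delta\to0}e_\xi/\Delta\ge\phi_k^{(\xi+1)}$ for every $k$.

\subsection{Lower Bounds}
The first result shows that~\eqref{eq:new} is nearly attained for all values of the quantities that enter it.

\begin{theorem}\label{thm:lower}
For any data fixed in Section~\ref{subsec:construction}, the poles $\mu,\nu\in[0,\rho]$ can be chosen so that $b_i=\beta_i$ and, as $\Delta\to0$,
\[
\omega_j\to\omega_j^\circ,\qquad\|u^{(j)}+\hat u^{(j)}\|_{\cS^{(j)}}\to2\beta_j\qquad(j=1,\dots,\xi),
\]
while
\begin{equation}\label{eq:lower}
\liminf_{\Delta\to0}\frac{e_\xi}{\Gamma_i\,\Delta_i\,b_i\sqrt{1+b_i^2}}\ge\frac1{3(\xi-i+1)^2}.
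\end{equation}
\end{theorem}
\begin{proof}
Take $\mu=0$.
Then $\psi_k=1$, and the constant input $\beta_jw_+$ has seminorm $\beta_j$ for both $\cS^{(j)}$ and $\cE^{(j)}$.
Since $\hat\sigma_{k,j}=\sqrt\varepsilon$, the assertions before~\eqref{eq:lower} follow by continuity.
Let $p^\circ_{i,q}$ be the limit of $p_{i,q}$, which is formed from the numbers $\alpha^\circ_{1,j}+2\alpha^\circ_{2,j}\beta_j$ and does not depend on $\nu$.
Define $W_0(\nu):=1$ and
\[
W_q(\nu):=(1-\nu^2)^{q/2}\sum_{t=0}^N\binom{t+q-1}{t}\nu^t,\qquad q\ge1 .
\]
The $q$-fold convolution of $g_\nu$ equals $c_\nu^q\binom{t+q-1}{t}\nu^t$.
Hence~\eqref{eq:phi1} and~\eqref{eq:phi2} give
\begin{equation}\label{eq:step}
\phi_N^{(\xi+1)}\ge\frac{\beta_i\sqrt{1+\beta_i^2}}{\sqrt2}\Bigl(\prod_{j\ge i}\omega^\circ_j\Bigr)\sum_{q=0}^{\xi-i}p^\circ_{i,q}W_q(\nu).
\end{equation}

We claim that $W_q(\nu_q)\ge\pi_q\Psi_q$ for $q\ge1$, where $\pi_q:=\binom{N+q}{q}\chi_q^N(1-\chi_q)^q$.
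If $\chi_q<\rho$, this follows from $\nu_q^t\ge\nu_q^N$ and $\sum_{t\le N}\binom{t+q-1}{t}=\binom{N+q}{q}$.
If $\chi_q\ge\rho$, then $\nu_q=\rho$ and
\[
\frac{W_q(\rho)}{\Psi_q}=\sum_{t=0}^N\binom{t+q-1}{t}(1-\rho)^q\rho^t .
\]
This is the probability of at least $q$ successes in $N+q$ independent trials with success probability $1-\rho$.
It does not increase when the success probability is lowered to $1-\chi_q$, and exactly $q$ successes then have probability $\pi_q$.
This proves the claim.

The sequence $Z(l):=l!\,\ee^l/l^l$ is increasing, and $Z(l)\le\ee\sqrt l$ by Stirling's bound.
Thus
\[
\pi_q=\frac{Z(N+q)}{Z(N)Z(q)}\ge\frac1{\ee\sqrt q},
\qquad
\Theta_q\le\frac{4\ee}{3}\sqrt{q(q+1)}\,W_q(\nu_q)\le2(2q+1)W_q(\nu_q).
\]
The resulting bound $\Theta_q\le2(2q+1)W_q(\nu_q)$ is also true for $q=0$.
Summation yields
\[
\sum_{q=0}^{\xi-i}\Theta_qp^\circ_{i,q}\le2(\xi-i+1)^2\max_qp^\circ_{i,q}W_q(\nu_q).
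\]
Choose $\nu=\nu_q$ for a maximizing $q$.
All terms in~\eqref{eq:step} are nonnegative and $2\sqrt2<3$, so~\eqref{eq:lower} follows.
\end{proof}

Consequently, no valid weight that is a continuous function of the same quantities can be smaller than $\Gamma_i/(3\xi^2)$.
In particular, the exponential dependence of $\Gamma_i$ on the depth is correct.

For fixed depth, $R$, $\omega$, and kernel norms, and with $\tau_{\mathrm e}=\tau$, the coefficient of $\Delta_i$ in Corollary~\ref{cor:uniform} is $O(\tau^{\xi-i+1})$.
This order is also attained.

\begin{theorem}\label{thm:order}
Let $\tau$ be an integer with $1\le\tau\le L$.
In Section~\ref{subsec:construction}, take $\mu=\nu=\rho$, $\alpha^\circ_{1,j}=0$, and $\alpha^\circ_{2,j}=\beta_j=\omega_j^\circ=1$.
Then the assumptions of Corollary~\ref{cor:uniform} hold with $\tau_{\mathrm e}=\tau$, $R=1+\sqrt{2\varepsilon}$, and $\omega=1$.
For $j\ne i$, we have $h_1^{(j)}=0$ and $\|h_2^{(j)}\|_{\ell^2_L}=2$.
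Moreover,
\[
\liminf_{\Delta\to0}\frac{e_\xi}{\Delta_i}\ge c\,\tau^{\xi-i+1},
\]
where $c>0$ depends only on $\xi-i$.
\end{theorem}
\begin{proof}
The stated parameter values are read off from the construction.
For $t\le\tau-1$ we have $\rho^t\ge\ee^{-2}$, and $c_\rho^2\ge4\tau/(\tau+1)^2\ge1/\tau$.
Hence $g_\rho[t]\ge\ee^{-2}/\sqrt\tau$ and $\psi_k\ge\ee^{-2}(k+1)/\sqrt\tau$ for $t,k\le\tau-1$.
For such $k$, \eqref{eq:phi1} and~\eqref{eq:phi2} give
\[
\phi^{(i+1)}_k\ge\frac{(k+1)^2}{2\ee^4\tau},\qquad
\phi_k^{(j+1)}\ge\frac{2(k+1)}{\ee^4\tau}\sum_{t\le k}\phi_t^{(j)} .
\]
Since $\sum_{t\le k}(t+1)^{2l}\ge(k+1)^{2l+1}/(2l+1)$, induction gives $\phi^{(i+l)}_k\ge\kappa_l\bigl((k+1)^2/\tau\bigr)^l$.
Here $\kappa_1=\ee^{-4}/2$ and $\kappa_{l+1}=2\ee^{-4}\kappa_l/(2l+1)$.
Take $k=\tau-1$ and $l=\xi-i+1$.
\end{proof}

\section{Consequences for model reduction}\label{sec:mor}
\subsection{Guarantees for All Sequence Lengths}
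The weights $\tilde\Gamma_i$ do not depend on the ROMs.
Suppose that $r_i\le n$ and that all poles of both models have modulus at most $\bar\lambda<1$.
Then Lemma~\ref{lem:poles} allows the choice $\tau_{\mathrm e}=4n(1+\bar\lambda)/(1-\bar\lambda)$ for every $L$.
Minimizing~\eqref{eq:uniform} is then the layerwise $h^2_L$ problem of~\cite{source}, with new weights and a pole constraint.
The next lemma shows that this problem can be solved on one fixed horizon.

\begin{lemma}\label{lem:tail}
Let $\tau(\cS)$ be the memory on the horizon $L$.
If $4\tau(\cS)\le L_0\le L$, then $\|\cS\|_{h^2_L}\le\sqrt2\,\|\cS\|_{h^2_{L_0}}$.
\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Applying Lemma~\ref{lem:tail} to the error systems, we obtain, for all $L\ge L_0\ge4\tau_{\mathrm e}$,
\[
e_\xi\le\sqrt2\,b\sqrt{1+b^2}\,\sum_{i=1}^\xi\tilde\Gamma_i\,\|\cS^{(i)}-\hat\cS^{(i)}\|_{h^2_{L_0}} .
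\]
Thus ROMs fitted on $L_0$ steps are certified on arbitrarily long bounded inputs.

\begin{remark}
Some restriction on the memory of the ROMs is necessary.
In Theorem~\ref{thm:order} with $\xi=i=1$ and $\tau=L$, one block has zero output and the other uses a single state.
Regard the former as the pretrained block, realized with $A=0$ and $B=0$, and the latter as the ROM.
Then $e_1/\Delta_1$ is at least of order $L$ for small $\Delta_1$, although the ROM is stable.
\end{remark}

\begin{remark}
If $\omega_i\ge1$, then $\Gamma_i\ge\Gamma_{i+1}$, because $p_{i,q}\ge p_{i+1,q}$.
In this regime, the recommendation of~\cite{source} to reduce shallow layers more accurately remains valid for the near-optimal weights.
\end{remark}

\subsection{Very Deep Models}
Theorem~\ref{thm:upper} improves~\eqref{eq:old} substantially even when the memory is as long as the sequence.
We call $\Phi_i:=\sum_q\Theta_qp_{i,q}$ the propagation factor.
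Its counterpart in~\eqref{eq:old} is at least $\prod_{j>i}(1+\sqrt L\,a_j)$.
If the gains $a_j$ are equal and sum to $s$, this product tends to $\exp(s\sqrt L)$ as the depth grows.

\begin{corollary}\label{cor:deep}
Let $s>0$ and $\sum_{j>i}a_j\le s$.
Then, for every depth and memory,
\[
\Phi_i\le\exp\bigl(s+\tfrac32s^{2/3}L^{1/3}\bigr).
\]
For fixed $s$ and $L\to\infty$, the constant $3/2$ is optimal: \eqref{eq:new} becomes false if $\Phi_i$ is replaced by $\exp(c\,s^{2/3}L^{1/3})$ with $c<3/2$.
\end{corollary}
\begin{proof}
We have $p_{i,q}\le s^q/q!$.
For $t>0$, the binomial theorem gives $\binom{N+q}{q}\le\ee^{Nt}(1-\ee^{-t})^{-q}$, and $(1-\ee^{-t})^{-1}\le1+1/t$.
Thus $\Theta_q\le\ee^{Lt/2}(1+t^{-1/2})^q$ and $\Phi_i\le\exp(Lt/2+s+st^{-1/2})$.
The choice $t=(s/L)^{2/3}$ proves the bound.

For optimality, take $\xi-i=\tau=L$, $a_j=s/L$, and $q=\lceil s^{2/3}L^{1/3}\rceil$.
For large $L$ we have $\chi_q\le\rho^2$, and hence $\Theta_q^2=\binom{N+q}{q}\ge L^q/q!$.
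By Stirling's formula,
\[
\Phi_i\ge\binom Lq\Bigl(\frac sL\Bigr)^q\Theta_q
\ge\Bigl(1-\frac qL\Bigr)^q\frac{(s\sqrt L)^q}{(q!)^{3/2}}
=\exp\Bigl(\bigl(\tfrac32+o(1)\bigr)s^{2/3}L^{1/3}\Bigr).
\]
Theorem~\ref{thm:lower}, with $\alpha^\circ_{1,j}=s/L$ and $\alpha^\circ_{2,j}=0$, shows that $\Phi_i$ is attained within a factor $3(L+1)^2$.
This factor is absorbed by the $o(1)$ term.
\end{proof}

\section{Summary}\label{sec:summary}
We have bounded the output error of a reduced Deep SSM by its layerwise $h^2$ errors, with weights that never exceed those of~\cite{source} and that are uniform in the sequence length for bounded inputs.
Cascades of first-order lags attain these weights within a factor $3\xi^2$.

The optimality is a worst-case statement, and a given trained model may amplify errors much less.
We have not evaluated the bound on trained models.
Measuring their memory, and closing the remaining polynomial gap in the depth, are left for future work.

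\appendix[Proofs]
\begin{proof}[Proof of Lemma~\ref{lem:poles}]
Let $B_l$ be the $l$-th row of $B$.
If $A$ and $B$ are real, put $n'=n$.
Otherwise, append the conjugates of the pairs $(\lambda_l,B_l)$ and put $n'=2n$.
Define $f_{k,l}\in(\C^m)^L$ to have the sample $\lambda_l^{k-t}B_l^\top$ at each time $t\le k$ and to vanish afterwards.
Then $x_{k,l}(u)=f_{k,l}^\top u$, and the family $(f_{k,l})_{l\le n'}$ is closed under conjugation.
Hence the real matrix $\Pi_k$, acting on $(\C^m)^L$, is the orthogonal projector onto the complex span of this family.

Let $\mathcal V_{k,l}:=\operatorname{span}\{f_{k,l'}:l'<l\}$, and let $d_{k,l}$ be the component of $f_{k,l}$ orthogonal to $\mathcal V_{k,l}$.
Let $o_{k,l}:=d_{k,l}/\|d_{k,l}\|$, or $o_{k,l}:=0$ if $d_{k,l}=0$.
Then $\Pi_k=\sum_lo_{k,l}o_{k,l}^*$.

Fix $l$ and $k\le k'$, and note that $d_{k',l}\in f_{k',l}+\mathcal V_{k',l}$.
Setting the samples of $d_{k',l}$ after time $k$ to zero gives an element of $\lambda_l^{k'-k}f_{k,l}+\mathcal V_{k,l}$.
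Therefore,
\[
d_{k,l}^*d_{k',l}=\lambda_l^{k'-k}\|d_{k,l}\|^2 .
\]
Discarding instead the first $k'-k$ samples, shifting the rest to start at time $0$, and padding with zeros gives an element of $f_{k,l}+\mathcal V_{k,l}$.
Since $d_{k,l}$ has the least norm in this affine space, $\|d_{k',l}\|\ge\|d_{k,l}\|$.
It follows that $|o_{k,l}^*o_{k',l}|\le|\lambda_l|^{k'-k}$.

The Gram matrix of $(o_{k,l})_k$ is thus Hermitian with absolute row sums at most $(1+|\lambda_l|)/(1-|\lambda_l|)$.
This number bounds its norm, which equals $\|\sum_ko_{k,l}o_{k,l}^*\|_2$.
Summing over $l\le n'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $f\in\cK_N$.
Downward induction with~\eqref{eq:nest} shows that $(E_0+\dots+E_k)f\in\cK_k$.
The remainder of $f$ is orthogonal to $\cK_k$, so $\Pi_kf=(E_0+\dots+E_k)f$.
Hence
\[
\sum_{t=0}^N(t+1)\|f_{N-t}\|^2=\sum_{k=0}^N\|\Pi_kf\|^2\le\tau(\cS)\|f\|^2 .
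\]
For any row vector $c\in\C^{1\times n}$, the real and imaginary parts of $\bigl((cA^{N-t}B)^\top\bigr)_t$ lie in $\cK_N$.
Adding the two resulting inequalities gives
\[
\sum_{t=L_0}^{N}\|cA^tB\|^2\le\frac{\tau(\cS)}{L_0+1}\sum_{t=0}^N\|cA^tB\|^2\le\frac14\sum_{t=0}^N\|cA^tB\|^2 .
\]
Each row of $h_1$ has the form $cA^tB$.
The entries of $h_2[t_1,t_2]$ are those of the matrices $(A^{t_2}B)^*M_lA^{t_1}B$.
For fixed $t_2$, their rows have the form $cA^{t_1}B$.
For fixed $t_1$, their columns are adjoints of rows of the form $cA^{t_2}B$.
Thus the indices $t\ge L_0$ carry at most a quarter of $\|h_1\|_{\ell^2_L}^2$, and the indices with $\max\{t_1,t_2\}\ge L_0$ carry at most half of $\|h_2\|_{\ell^2_L}^2$.
Therefore $\|\cS\|_{h^2_{L_0}}^2\ge\frac12\|\cS\|_{h^2_L}^2$.
\end{proof}

\end{document}
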